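# SignDICE: Oracle-Efficient and Near-Minimax Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

DualDICE evaluates a policy from logged transitions without knowing how they were collected. Its mean squared error is bounded by the approximation errors of two function classes, the error of a saddle-point solver, and a statistical term $N^{-1/2}$. Later analyses give faster rates and remove one class, but they rely on a saddle-point solver, a convex model, or enumeration of the candidates. We propose an estimator, SignDICE, that accesses a single, arbitrary class only through polynomially many supervised fits. Its statistical error is $D/N$, where $D$ is the complexity of the class. Its approximation error is squared and is measured against linear combinations of the class, with automatic adaptation to their norm. A lower bound shows that both terms, including their dependence on the horizon, are minimax optimal up to logarithmic factors.

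## 1 Introduction

Reinforcement learning systems often have to be assessed from logs written by other, unknown policies. A standard approach reweights the logged rewards by the *stationary distribution correction*, the ratio of the target policy's discounted occupancy to the data distribution [1, 2].

Nachum, Chow, Dai and Li [1] learn this ratio by solving a min-max problem over a critic class $\mathcal F$ and a correction class $\mathcal H$. Their main theorem bounds the mean squared error (MSE) by

$$\widetilde O\big(\epsilon_{approx}(\mathcal F,\mathcal H)+\epsilon_{opt}+N^{-1/2}\big).\tag{1}$$

They control $\epsilon_{opt}$ for linear models under a rank condition and leave general parameterizations open.

The statistical side of (1) has since been improved. An MSE of order $1/N$ is available given a realizable value function or a completeness condition [4]. Two recent methods need a correction class alone. One requires a convex class of log-ratios [5], and the other compares all pairs in a finite list [6]. Neither gives an efficient method for a large nonconvex class, even if supervised learning over that class is easy.

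We show that supervised learning is enough. SignDICE improves each term of (1):

- **Optimization.** The saddle-point problem is replaced by ordinary supervised fits, whose training error enters the MSE linearly.
- **Approximation.** There is no critic class. The correction need only be close to a linear combination of members of the class, and the distance enters squared.
- **Estimation.** The rate is $D/N$, however many members are combined. No estimator does better by more than logarithmic factors, whatever its running time.

## 2 Background

Consider a Markov decision process with discount $\gamma\in[0,1)$, rewards in $[-1,1]$, and a target policy $\pi$. We write $x$ for a state-action pair, $\beta$ for the law of the initial pair under $\pi$, and $H=1/(1-\gamma)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

### 2.1 Off-Policy Policy Evaluation

Let $d^\pi$ be the normalized discounted occupancy of $\pi$. The goal is to estimate $\rho=\mathbb E_{d^\pi}[r]$.

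As in [1], we observe $N$ i.i.d. tuples $(x,r,x',x^0)$. The pair $x$ follows an unknown distribution $\mu$, and $r$ is its reward. The pair $x'$ consists of the next state and an action drawn from $\pi$, and $x^0\sim\beta$.

**Assumption 1 (Coverage).** The correction $w^*=\mathrm dd^\pi/\mathrm d\mu$ exists.

We do not assume that $w^*$ is bounded or positive. For every bounded $\nu$ it satisfies the flow identity [1, 2]

$$\mathbb E\big[w^*(x)\,(r+\gamma\nu(x')-\nu(x))\big]=\rho-(1-\gamma)\,\mathbb E[\nu(x^0)].\tag{2}$$

### 2.2 Modeling Stationary Distribution Corrections

Let $\mathcal W=-\mathcal W$ be a class of functions with values in $[-1,1]$, and let $\mathcal K$ be the set of mixtures of its members. For $\zeta\in\operatorname{span}\mathcal W$, define

$$\|\zeta\|_{\mathcal W}=\inf\Big\{\sum_j|c_j|:\ \zeta=\sum_jc_jw_j,\ w_j\in\mathcal W\Big\}.$$

If $\mathcal W$ consists of trees, then $\zeta$ is a tree ensemble. If it consists of single neurons, then $\zeta$ is a two-layer network of any width.

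Let $D\ge1$ be such that, for every probability measure, $\mathcal W$ contains an $L^1$ cover of itself with radius $N^{-2}$ and size at most $e^D$. For a finite class we may take $D=\max\{1,\log|\mathcal W|\}$. For pseudo-dimension $d$, the setting of [1], Haussler's bound [7] gives $D=O(d\log N)$.

We assume the usual measurability, and that linear objectives on finitely many points have measurably chosen maximizers in $\mathcal W$.

### 2.3 Optimization by Supervised Learning

The algorithm accesses $\mathcal W$ through an *oracle with tolerance* $\epsilon_{opt}\in[0,1]$. Given points $p_j$ and real coefficients $c_j$, the oracle returns $\hat w\in\mathcal W$ with

$$\sum_jc_j\hat w(p_j)\ \ge\ \sup_{w\in\mathcal W}\sum_jc_jw(p_j)-\epsilon_{opt}\sum_j|c_j|.\tag{3}$$

Its answer depends only on the query and on fresh randomness.

For binary classes, (3) is weighted classification. Least squares also suffices: an exact fit to labels $Kc_j$ on $m$ points maximizes the linear objective up to $m/(2K)$. A class that is not symmetric can be symmetrized by doubling the calls.

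## 3 SignDICE

### 3.1 The Key Idea

We process $n$ tuples in order. Before reading tuple $t$, we choose a function $u_t$ and form the critic and its temporal difference

$$\nu_t=H\operatorname{sign}(u_t),\qquad \delta_t=r_t+\gamma\nu_t(x_t')-\nu_t(x_t),$$

with $\operatorname{sign}(0)=1$. Since $1+\gamma H=H$, we have $|\delta_t|\le2H$ and, whatever the transition,

$$u_t(x_t)\,\delta_t\le|u_t(x_t)|\,(1+\gamma H-H)=0.\tag{4}$$

Now let an online learner choose $u_t$ so as to maximize $\sum_tu_t(x_t)\delta_t$. By (4) it earns nothing. If its regret is small, then no member of $\mathcal W$ correlates with the temporal differences, and neither does any combination of small norm.

If $w^*$ is close to such a combination, the left side of (2) is small on average over $t$. The value is then estimated by

$$\tilde\rho=\frac1n\sum_{t=1}^n\operatorname{sign}\big(u_t(x_t^0)\big).\tag{5}$$

The critics need not resemble the value function. What remains is to obtain optimal regret from the oracle (3).

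### 3.2 Derivation

Put $b_t=\delta_t/(2H)\in[-1,1]$ and $\theta_t(w)=\sum_{j\le t}b_jw(x_j)$.

**Perturbing the Leader.** A standard way to stabilize the maximizer of $\theta_t$ is to add randomly labeled points from $\mu$. Drawing $n$ new points in every round would consume $n^2$ samples and lose the rate. Reusing points makes $\theta_t$ depend on them, which invalidates the usual stability argument.

**Two Perturbations.** We set aside $2n$ state-action pairs from the data: *anchors* $z_1,\dots,z_n$ and a *pool* $y_1,\dots,y_n$. For $I\subseteq[n]$, a standard Gaussian vector $g$, and uniform signs $\sigma$, consider

$$V(\theta,I,g,\sigma)=\max_{w\in\mathcal W}\Big\{\theta(w)+\sum_{i=1}^ng_iw(z_i)+\sum_{i\in I}\sigma_iw(y_i)\Big\}.\tag{6}$$

Let $u_{\theta,I}\in\mathcal K$ be the mean of the maximizer over $(g,\sigma)$.

In round $t$ we draw $I_t$ by including each index independently with probability

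$$q=\sqrt{D/n}.$$

With an exact oracle, $u_t$ is the average of $n$ maximizers of (6) at $(\theta_{t-1},I_t)$, each with fresh $(g,\sigma)$.

**Why Both Are Needed.** The anchors make the maximizer insensitive to adding one more pool point. The pool is sampled sparsely, and each round passes only two bits to later rounds. The run therefore learns little about a typical pool point, so insensitivity to pool points carries over to the new point $x_t$.

### 3.3 Extension to Inexact Oracles

When $\epsilon_{opt}>0$, we build $u_t$ from the objective values that the oracle attains.

1. Call the oracle on (6) for $n^3$ independent draws of $(g,\sigma)$. Average the vectors $g\hat V$, where $\hat V$ is the attained value. Clip the result to obtain $\hat u\in[-1,1]^n$.
2. Fit a mixture to $\hat u$ on the anchors. Start from $c^1=0$. For $j=1,\dots,n$, let $w^j$ be the oracle's answer to coefficients $c^j$ on the anchors, and set
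$$c_i^{j+1}=\operatorname{clip}_{[-1,1]}\Big(c_i^j+\frac{\hat u_i-w^j(z_i)}{2\sqrt n}\Big).$$

We then take $u_t=\frac1n\sum_jw^j$.

### 3.4 Theoretical Guarantees

SignDICE returns the median $\hat\rho$ of five independent copies of (5). Appendix A gives the full procedure. Below, $\|\cdot\|_1$ applied to a function is the $L^1(\mu)$ norm.

**Theorem 2.** *Under Assumption 1,*

$$\mathbb E\big[(\hat\rho-\rho)^2\big]\ \lesssim\ H^2\inf_{\zeta\in\operatorname{span}\mathcal W}\left\{\|\zeta-w^*\|_1^2+\|\zeta\|_{\mathcal W}^2\Big(\frac DN+\sqrt D\,\epsilon_{opt}\Big)\right\}.$$

*SignDICE makes at most $N^2$ oracle calls if $\epsilon_{opt}=0$ and at most $N^4$ otherwise, each on at most $N$ points. Its other work is a polynomial number of arithmetic operations, random draws and function evaluations.*

To compare with (1), let $\mathcal H$ be bounded by $C$ and take $\mathcal W=\pm\mathcal H/C$. Every member of the convex hull of $\mathcal H$ then has norm at most $C$. Unlike in (1), $\epsilon_{opt}$ here is the suboptimality of a single maximization.

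The algorithm does not use the norm of $\zeta$. Hence, with an exact oracle and $D=o(N)$, it is consistent whenever $\operatorname{span}\mathcal W$ is dense in $L^1(\mu)$.

**Theorem 3.** *Let $N\ge2$, $H\ge\log_2(16N)$, $2\log(16N)\le D\le N$, $B\ge8$ and $\epsilon\in[0,1]$. There are a finite state space, a distribution $\mu$ and a class with $\log|\mathcal W|\le D$ such that every estimator satisfies*

$$\mathbb E\big[(\hat\rho-\rho)^2\big]\ \gtrsim\ \min\Big\{1,\ \frac{H^2}{\log^3N}\Big(\epsilon^2+\frac{B^2D}N\Big)\Big\}$$

*on some instance in which $w^*\le8$ and some $\zeta$ has $\|\zeta\|_{\mathcal W}\le B$ and $\|\zeta-w^*\|_1\le\epsilon$.*

In this range, Theorem 2 is optimal jointly in $H$, $B$, $D$, $N$ and $\epsilon$, up to $\log^3N$, whenever $\epsilon_{opt}\le\sqrt D/N$. Theorem 3 concerns combinations of members of $\mathcal W$. It makes no claim about the narrower model in which $w^*$ is itself one of a few candidates.

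## 4 Related Work

**Off-Policy Policy Evaluation.** Making temporal differences orthogonal to a weight class is the principle behind minimax Q-function learning [3]. That method searches a prescribed value class, whereas (4) supplies a critic in closed form.

The closest guarantees are summarized below.

| Method | Model | Computation |
|---|---|---|
| DualDICE [1] | critic and correction classes | saddle point |
| Minimax estimators [3, 4] | two realizable classes, or realizability and completeness | saddle point |
| FORE [5] | bounded convex class of log-ratios | supervised fits |
| Adjoint Bellman tournament [6] | finite list of corrections | all pairs of candidates |
| SignDICE | span of an arbitrary class | supervised fits |

The methods of [5, 6] estimate the correction itself, which SignDICE does not do. This difference matters for combinations: even in ordinary regression, estimating a member of the convex hull of a large dictionary has squared error of order $\sqrt{D/N}$ [8].

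For $\gamma=0$, our reduction is close to multiaccuracy under covariate shift [9]. Inequality (4) is a halfspace condition in the sense of Blackwell [10], and sign test functions are familiar from Scheffé estimates [11].

**Oracle-Efficient Online Learning.** Learning with i.i.d. inputs and adversarial labels was studied in [12]. Perturbed-leader and random-playout methods [13, 14, 15] give $\sqrt n$ regret when the inputs are known in advance or can be sampled afresh. For an unknown input distribution, [16] obtains $\widetilde O(n^{3/4})$ for VC classes. We do not know of an earlier oracle-efficient bound of order $\sqrt{nD}$ that uses only $O(n)$ inputs.

Our proof combines four known ideas:

- the exchangeability argument behind random playout [14, 15];
- Gaussian integration by parts for smoothed maxima [17, 18];
- the fact that subsampled queries with short answers leak little information [19], measured by leaving out one point [20];
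- a chain rule for Hellinger distance [21].

We prove the forms that we use.

## 5 Conclusions

Off-policy evaluation at a near-minimax rate reduces to supervised learning over one class, without convexity, completeness or a value model. The result is theoretical, and it does not make a hard supervised problem easy. We have not tried to minimize the number of oracle calls, and we do not claim that the dependence on $\epsilon_{opt}$ is optimal. Closing the logarithmic gap and treating dependent data remain open.

## A Pseudocode

**Inputs:** $N$ tuples, $\gamma$, $D$, and an oracle with tolerance $\epsilon_{opt}$.

1. Set $n=\min\{\lfloor N/15\rfloor,\lceil\sqrt D/\epsilon_{opt}\rceil\}$, where the second entry is infinite if $\epsilon_{opt}=0$. If $n<4D$, return $0$. Otherwise set $q=\sqrt{D/n}\le1/2$.
2. Form five disjoint groups of $3n$ tuples. In each group, keep $n$ tuples, and use the pairs $x$ of the others as anchors and pool.
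3. In each group, set $\theta_0=0$. For $t=1,\dots,n$:
   - Draw $I_t$. Compute $u_t$ as in Section 3.2 if $\epsilon_{opt}=0$, and as in Section 3.3 otherwise.
   - Compute $b_t=\delta_t/(2H)$ and set $\theta_t(w)=\theta_{t-1}(w)+b_tw(x_t)$.
4. Return the median of the five estimates (5).

## B Proofs

We analyze one group, with $n\ge4D$. Section B.1 reduces the error to the stability of (6), and Section B.2 bounds that stability. Section B.3 proves Theorem 2, using a bound on the computation of $u_t$ from Section B.4. Section B.5 proves Theorem 3.

We use the following notation.

- $\|f\|_z=\frac1n\sum_i|f(z_i)|$, and $e_x(w)=w(x)$.
- $I$ is a random set with inclusion probability $q$. The sets $I+i$ and $I-i$ are $I\cup\{i\}$ and $I\setminus\{i\}$.
- With the data held fixed,
$$\Phi(\theta,I)=\mathbb E_{g,\sigma}V(\theta,I,g,\sigma),\qquad\Phi(\theta)=\mathbb E_I\Phi(\theta,I),\qquad\bar u_\theta=\mathbb E_Iu_{\theta,I}.$$

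### B.1 Error Decomposition

**Lemma 4.** *For $\zeta\in\operatorname{span}\mathcal W$ with $B=\|\zeta\|_{\mathcal W}$,*

$$\mathbb E|\tilde\rho-\rho|\le\frac{2HB}n\,\mathbb E\sup_{w\in\mathcal W}\theta_n(w)+2H\|\zeta-w^*\|_1+\frac{2HB+1}{\sqrt n}.$$

*Proof.* Let $\mathbb E_t$ condition on everything before tuple $t$ is read, including $u_t$. Put $M_t=\zeta(x_t)\delta_t+\operatorname{sign}u_t(x_t^0)$. By (2),

$$|\mathbb E_tM_t-\rho|=\big|\mathbb E_t[(\zeta-w^*)(x_t)\delta_t]\big|\le2H\|\zeta-w^*\|_1.$$

Since $|M_t|\le2HB+1$, the martingale average $\frac1n\sum_t(M_t-\mathbb E_tM_t)$ has $L^2$ norm at most $(2HB+1)/\sqrt n$. Finally, $\tilde\rho=\frac1n\sum_tM_t-\frac{2H}n\theta_n(\zeta)$, and $|\theta_n(\zeta)|\le B\sup_w\theta_n(w)$ by symmetry of $\mathcal W$. ∎

Define the sensitivity to a point $x$ by

$$\Gamma(\theta,x)=\tfrac12\Phi(\theta+e_x)+\tfrac12\Phi(\theta-e_x)-\Phi(\theta)\in[0,1].$$

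**Lemma 5.** *On every run,*

$$\sup_w\theta_n(w)\le\Phi(0)+\sum_{t=1}^n\Big(|u_t-\bar u_{\theta_{t-1}}|(x_t)+2\Gamma(\theta_{t-1},x_t)\Big).$$

*Proof.* The function $b\mapsto\Phi(\theta+be_x)-\Phi(\theta)-b\bar u_\theta(x)$ is convex. It is nonnegative, as one sees by inserting the maximizer for $b=0$ into (6). On $[-1,1]$ it is therefore at most the sum of its values at $\pm1$, which is $2\Gamma(\theta,x)$.

Apply this with $(\theta,x,b)=(\theta_{t-1},x_t,b_t)$ and sum over $t$. Inequality (4) gives $b_tu_t(x_t)\le0$, so $b_t\bar u_{\theta_{t-1}}(x_t)\le|u_t-\bar u_{\theta_{t-1}}|(x_t)$. Jensen's inequality gives $\Phi(\theta_n)\ge\sup_w\theta_n(w)$. ∎

### B.2 Statistical Error

We use two uniform deviations:

$$Z=\sup_{w,w'\in\mathcal W}\sum_i\big[(w-w')^2(y_i)-(w-w')^2(z_i)\big],\qquad Z'=\sup_{u,u'\in\mathcal K}\big(\|u-u'\|_1-\|u-u'\|_z\big).$$

The expected maximum of $e^D$ centered sub-Gaussian variables with variance proxy $v$ is at most $\sqrt{2vD}$. Applied to a cover, this bounds $\Phi(0)$ by $O(\sqrt{nD})$. It gives the same bound for the Rademacher sum $\mathbb E\sup_w\sum_i\sigma_iw(p_i)$ on any $n$ points, and this sum is unchanged if $\mathcal W$ is replaced by $\mathcal K$.

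The maps $v\mapsto v^2$ and $v\mapsto|v|$ are Lipschitz on $[-2,2]$. Symmetrization and contraction [22, Chapter 11] therefore give

$$\Phi(0)\lesssim\sqrt{nD},\qquad\mathbb EZ\lesssim\sqrt{nD},\qquad\mathbb EZ'\lesssim\sqrt{D/n}.\tag{7}$$

**Bounding the sensitivity to pool points.** Define

$$\Lambda(\theta)=q\sum_{i=1}^n\mathbb E_I\big[\Phi(\theta,I+i)-\Phi(\theta,I-i)\big].$$

**Lemma 6.** *For every dataset and every $\theta=\sum_{j\le n}c_je_{x_j}$ with $|c_j|\le1$, we have $\Lambda(\theta)\lesssim D+qZ$. In particular, $\mathbb E\Lambda(\theta_t)\lesssim D$ for all $t$.*

*Proof.* The data and $\theta$ are fixed in this argument. Let $V_\lambda(I)$ be (6) with the pool term multiplied by $\lambda$, and let $w^\circ$ attain $V_1(I)$. Inserting $w^\circ$ into the other objectives gives

$$\sum_{i\in I}\big[V_1(I)-V_1(I-i)\big]\le\sum_{i\in I}\sigma_iw^\circ(y_i)\le V_2(I)-V_1(I).$$

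The left side has mean $\Lambda(\theta)$, and $\mathbb EV_1\ge\mathbb EV_0$ by Jensen's inequality. Hence $\Lambda(\theta)\le\mathbb EV_2-\mathbb EV_0$.

Take a cover $\mathcal N\subseteq\mathcal W$ for the empirical measure of the $3n$ points $x_i,y_i,z_i$. Each $w$ has a neighbor in $\mathcal N$ whose total absolute difference on these points is at most $1/N$. Define

$$F(I)=\log\sum_{w\in\mathcal N}\exp\Big(\theta(w)+\sum_ig_iw(z_i)+2\sum_{i\in I}\sigma_iw(y_i)\Big).$$

Let $\varphi(p)$ be the mean of $F(I)$ over $g$, $\sigma$ and $I$ when the inclusion probability is $p$. We have $V_2(I)\le F(I)+(2+\|g\|_\infty)/N$ and $V_0\ge F(\emptyset)-D$. Thus

$$\Lambda(\theta)\le D+1+\varphi(q)-\varphi(0),\qquad\varphi'(p)=\sum_i\mathbb E\big[F(I+i)-F(I-i)\big].\tag{8}$$

Write $\langle\cdot\rangle_I$ and $\operatorname{Var}_I$ for the mean and variance under the Gibbs distribution on $\mathcal N$ associated with $F(I)$. Since $|w|\le1$, there is a universal $c$ such that

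$$F(I+i)-F(I-i)=\log\big\langle e^{2\sigma_iw(y_i)}\big\rangle_{I-i}\le2\sigma_i\langle w(y_i)\rangle_{I-i}+c\operatorname{Var}_{I-i}w(y_i).$$

The first term has mean zero over $\sigma_i$. The Gibbs distributions for $I-i$ and $I$ have density ratio at most $e^4$, so $\operatorname{Var}_{I-i}\le e^4\operatorname{Var}_I$. A variance is half the mean squared difference of two independent draws. Therefore

$$\varphi'(p)\lesssim\mathbb E\sum_i\operatorname{Var}_Iw(y_i)\le\frac Z2+\mathbb E\sum_i\operatorname{Var}_Iw(z_i).$$

Since $\partial_{g_i}\langle w(z_i)\rangle_I=\operatorname{Var}_Iw(z_i)$, Gaussian integration by parts gives

$$\mathbb E\sum_i\operatorname{Var}_Iw(z_i)=\mathbb E\Big\langle\sum_ig_iw(z_i)\Big\rangle_I\le\mathbb E\max_{w\in\mathcal N}\sum_ig_iw(z_i)\le\sqrt{2nD}.$$

Substitute into (8) and use $q\sqrt{nD}=D$. The bound is uniform in $\theta$, so the last claim follows from (7). ∎

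**Bounding the effect of the subsample.** The algorithm uses one set $I_t$, whereas Lemma 5 involves the average over all sets. The difference is also controlled by $\Lambda$.

**Lemma 7.** *For every $\theta$ as in Lemma 6, $\mathbb E_I\|u_{\theta,I}-\bar u_\theta\|_z\le\sqrt{\Lambda(\theta)/n}$.*

*Proof.* The function $V$ is convex and Lipschitz in $g$. Almost everywhere, its gradient is the vector of values of the maximizer on the anchors. With $U(g,I)=\mathbb E_\sigma V$, integration by parts gives

$$u_{\theta,I}(z_i)=\mathbb E_g\big[g_iU(g,I)\big].\tag{9}$$

The $g_i$ are orthonormal. Bessel's inequality, followed by the Efron–Stein inequality in the indicators of $I$, yields

$$\begin{aligned}\mathbb E_I\sum_i(u_{\theta,I}-\bar u_\theta)^2(z_i)&\le\mathbb E_{g,I}\big(U(g,I)-\mathbb E_IU(g,I)\big)^2\\&\le q\sum_i\mathbb E_{g,I}\big(U(g,I+i)-U(g,I-i)\big)^2.\end{aligned}$$

Each increment of $U$ lies in $[0,1]$, by Jensen's inequality in $\sigma_i$ and $|w|\le1$. The last expression is thus at most $\Lambda(\theta)$. Cauchy–Schwarz completes the proof. ∎

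**Bounding the sensitivity to a new point.** Let $h(P,Q)=\frac12\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. The inequality $a\le2b+2(\sqrt a-\sqrt b)^2$ shows that, for $f$ with values in $[0,1]$,

$$\mathbb E_Pf\le2\,\mathbb E_Qf+4h(P,Q).\tag{10}$$

We need a version of the chain rule of [21].

**Lemma 8.** *Let $Q\ll P$ be laws of $(O_0,\dots,O_n)$ with the same marginal for $O_0$. Let $h_t$ be the value of $h$ between their conditional laws of $O_t$ given the past. Then $h(P,Q)\le18\,\mathbb E_P\sum_th_t$.*

*Proof.* Let $L_t$ be the likelihood ratio $\mathrm dQ/\mathrm dP$ up to time $t$. Let $\kappa$ be the first $t$ with $h_1+\dots+h_t>1$, or infinity if there is none. Set

$$c_t=h_t\mathbf 1\{t<\kappa\}+\mathbf 1\{t=\kappa\},\qquad S=\sum_tc_t.$$

Both $c_t$ and the event $\{\kappa>t\}$ are determined at time $t-1$. Moreover, $S\le2\min\{1,\sum_th_t\}$.

The conditional $P$-mean of $\sqrt{L_t}$ is $(1-h_t)\sqrt{L_{t-1}}$. Telescoping $\mathbb E_P[\sqrt{L_t}\,\mathbf 1\{\kappa>t\}]$ and applying Cauchy–Schwarz gives

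$$h(P,Q)=1-\mathbb E_P\sqrt{L_n}\le\sum_t\mathbb E_P\big[\sqrt{L_{t-1}}\,c_t\big]\le\sqrt{\mathbb E_PS\cdot\mathbb E_QS}.$$

By (10), $\mathbb E_QS\le2\mathbb E_PS+8h(P,Q)$. Solving the resulting quadratic inequality gives $h(P,Q)\le9\,\mathbb E_PS$. ∎

**Lemma 9.** *For every $t$, $\mathbb E\,\Gamma(\theta_{t-1},x_t)\lesssim\sqrt{D/n}$.*

*Proof.* Let $O_0$ be all the data of the group, and let

$$O_t=\big(\operatorname{sign}u_t(x_t),\ \operatorname{sign}u_t(x_t')\big)\in\{\pm1\}^2.$$

Then $O_0,\dots,O_t$ determine $\theta_t$. Let $P$ be the law of this sequence. Let $Q_i$ be its law when index $i$ is deleted from every $I_t$.

*Step 1: a typical $Q_i$ is close to $P$.* Fix a round $t$ and its past. Let $f_o(I)$ be the probability that $O_t=o$ when $I_t=I$. The two conditional laws are

$$P_t(o)=\mathbb E_If_o(I),\qquad Q_{i,t}(o)=\mathbb E_If_o(I-i).$$

In particular $P_t\ge(1-q)Q_{i,t}$, so $Q_i\ll P$. A direct calculation gives

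$$P_t(o)-Q_{i,t}(o)=\frac{\operatorname{Cov}(f_o(I),\mathbf 1\{i\in I\})}{1-q}.$$

The indicators are independent with variance $q(1-q)$. By Bessel's inequality,

$$\sum_i\big(P_t(o)-Q_{i,t}(o)\big)^2\le\frac q{1-q}\operatorname{Var}f_o(I)\le2qP_t(o).$$

There are four outcomes, and $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$ for $a>0$. Hence $\sum_ih(P_t,Q_{i,t})\le4q$ for every past. Lemma 8 now gives

$$\frac1n\sum_ih(P,Q_i)\le72q.\tag{11}$$

*Step 2: exchanging $x_t$ with a pool point.* Define $\Gamma_i$ as $\Gamma$, but with $I-i$ in place of $I$. The function $\Gamma_i$ takes values in $[0,1]$ and does not depend on $y_i$. Since $I=I-i$ with probability $1-q$, we have $\Gamma\le\Gamma_i+q$. Averaging over $\sigma_i$ shows that

$$q\sum_i\Gamma_i(\theta,y_i)=\Lambda(\theta).$$

Under $Q_i$, both $x_t$ and $y_i$ have law $\mu$ and are independent of $(\theta_{t-1},z,(y_j)_{j\ne i})$. Applying (10) in both directions,

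$$\begin{aligned}\mathbb E_P\Gamma_i(\theta_{t-1},x_t)&\le2\,\mathbb E_{Q_i}\Gamma_i(\theta_{t-1},x_t)+4h(P,Q_i)\\&=2\,\mathbb E_{Q_i}\Gamma_i(\theta_{t-1},y_i)+4h(P,Q_i)\\&\le4\,\mathbb E_P\Gamma_i(\theta_{t-1},y_i)+12h(P,Q_i).\end{aligned}$$

Average over $i$, then use (11) and Lemma 6:

$$\mathbb E\,\Gamma(\theta_{t-1},x_t)\lesssim\frac{\mathbb E\Lambda(\theta_{t-1})}{qn}+q\lesssim\frac D{qn}+q=2\sqrt{D/n}.\qquad∎$$

### B.3 Putting It All Together

*Proof of Theorem 2.* Fix $\zeta$, and write $B=\|\zeta\|_{\mathcal W}$ and $\epsilon=\|\zeta-w^*\|_1$. Since $\|w^*\|_1=1$, we have $B+\epsilon\ge1$.

If $n<4D$, then $D/N+\sqrt D\epsilon_{opt}\gtrsim1$ and the claim is immediate. Assume therefore that $n\ge4D$.

The point $x_t$ is independent of $(u_t,\bar u_{\theta_{t-1}})$, and both functions lie in $\mathcal K$. By (7), Lemmas 6 and 7, and Lemma 10 below,

$$\begin{aligned}\mathbb E|u_t-\bar u_{\theta_{t-1}}|(x_t)&\le\mathbb EZ'+\mathbb E\|u_t-u_{\theta_{t-1},I_t}\|_z+\mathbb E\|u_{\theta_{t-1},I_t}-\bar u_{\theta_{t-1}}\|_z\\&\lesssim\sqrt{D/n}+\sqrt n\,\epsilon_{opt}.\end{aligned}$$

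Lemmas 5 and 9 and (7) give the same bound for $\frac1n\mathbb E\sup_w\theta_n(w)$. By Lemma 4 and $B+\epsilon\ge1$,

$$\mathbb E|\tilde\rho-\rho|\le\Delta,\qquad\Delta:=cH\Big(\epsilon+B\sqrt{D/n}+B\sqrt n\,\epsilon_{opt}\Big),$$

for a universal constant $c$.

The median errs by more than $\lambda\Delta$ only if three of the five independent estimates do. By Markov's inequality, this has probability at most $10\lambda^{-3}$. Integrating the tail gives $\mathbb E(\hat\rho-\rho)^2\le21\Delta^2$. The choice of $n$ ensures that

$$\frac Dn+n\epsilon_{opt}^2\lesssim\frac DN+\sqrt D\,\epsilon_{opt},$$

which proves the bound.

The two implementations make $5n^2\le N^2$ and $5n(n^3+n)\le N^4$ calls, each on at most $3n$ points. ∎

### B.4 Optimization Error

**Lemma 10.** *In either implementation, $\mathbb E\|u_t-u_{\theta_{t-1},I_t}\|_z\lesssim n^{-1/2}+\sqrt n\,\epsilon_{opt}$.*

*Proof.* Condition on the data, $\theta_{t-1}$ and $I_t$, and write $u=u_{\theta_{t-1},I_t}$. With an exact oracle, $u_t(z_i)$ averages $n$ independent variables in $[-1,1]$ with mean $u(z_i)$. This proves the claim in that case.

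With an inexact oracle, the coefficients in (6) have total absolute value at most $2n+\sum_i|g_i|$. Hence

$$\|\hat V-V\|_{L^2}\le3n\epsilon_{opt},\qquad\mathbb E[g_i^2\hat V^2]\lesssim n^2.$$

By (9) and Bessel's inequality, $\mathbb E[g\hat V]$ is within Euclidean distance $3n\epsilon_{opt}$ of $(u(z_i))_i$. Averaging $n^3$ draws leaves variance $O(1/n)$ in each coordinate, and clipping does not increase the error. Viewing $\hat u$ as a vector of values on the anchors,

$$\mathbb E\|\hat u-u\|_z\lesssim n^{-1/2}+\sqrt n\,\epsilon_{opt}.\tag{12}$$

Each coordinate of the second step runs projected gradient ascent on $[-1,1]$. Its gradients are bounded by $2$ and its step size is $\eta=1/(2\sqrt n)$, so its regret is at most $1/(2\eta)+2\eta n=2\sqrt n$. Therefore

$$\|\hat u-u_t\|_z\le\frac1{n^2}\sum_{j,i}c_i^j\big(\hat u_i-w^j(z_i)\big)+\frac2{\sqrt n}\le\|\hat u-u\|_z+\epsilon_{opt}+\frac2{\sqrt n}.$$

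The second inequality uses (3) and $u\in\mathcal K$. Combining it with (12) proves the lemma. ∎

### B.5 Lower Bound

*Proof of Theorem 3.* Set $J=\lceil\log_2(2N)\rceil$ and $R=\lceil N/J\rceil$.

**The instances.** There is one action. The states are an initial state $o$, absorbing states $a_+,a_-,a_0$, and a grid of states $(i,j,s)\in[R]\times[J]\times\{\pm1\}$. The grid has $m=2RJ\in[2N,4N]$ states.

The reward is $\pm1$ at $a_\pm$ and zero elsewhere. The distribution $\mu$ gives mass $1/8$ to each of the four special states and is uniform on the grid.

Draw a uniform sign $\tau$. Independently for each row $i$, draw signs $\xi_{i0},\dots,\xi_{iJ}$ uniformly subject to their product being $\tau$. For a parameter $p\in[0,1]$, the transitions are as follows.

- From $o$, move to $(i,1,\xi_{i0})$ with probability $p/R$ for each $i$, and to $a_0$ otherwise.
- From $(i,j,s)$ with $j<J$, move to $(i,j+1,s\xi_{ij})$.
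- From $(i,J,s)$, move to $a_{s\xi_{iJ}}$.

Every trajectory that enters the grid ends in $a_\tau$. Hence $\rho=\tau p\gamma^{J+1}$, and $|\rho|\ge p/e$ because $H\ge J+2$.

The grid has $d^\pi$-mass at most $pJ/H$, and $w^*\le4pJ/H\le4$ there. On the special states, $w^*\le8$.

**The data hide the sign.** Call cell $(i,j)$ *sampled* if the first component $x$ of some tuple equals $(i,j,\pm1)$. Each cell has $\mu$-mass $1/(2RJ)$. A union bound over rows and over choices of $J$ distinct tuples shows that some row is fully sampled with probability at most

$$R\Big(\frac N{2RJ}\Big)^J\le N2^{-J}\le\frac12.$$

The first components are independent of all the signs. Given them, the rest of the data depends on the signs only through the $\xi_{i0}$ and the $\xi_{ij}$ of sampled cells. If no row is fully sampled, these signs are independent and uniform under either value of $\tau$. Every estimator therefore has Bayes risk at least $p^2/(2e^2)$.

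**The class.** Let $k=\lfloor D/\log(16N)\rfloor-1$, so that $k\ge1$ and $k\ge D/(3\log(16N))$. Choose a power of two $\ell\in[m/k,2m/k)$, and split the grid into $k$ blocks of size at most $\ell$.

A member of $\mathcal W$ takes arbitrary signs on the special states. On each block it equals a freely chosen row of the $\ell\times\ell$ Hadamard matrix or its negative, truncated if necessary. Thus

$$|\mathcal W|\le16(2\ell)^k\le(16N)^{k+1}\le e^D.$$

A vector in $\mathbb R^\ell$ with entries bounded by $\ell^{-1/2}$ has Hadamard coefficients of Euclidean norm at most $\ell^{-1/2}$. Their absolute values therefore sum to at most one. The convex hull of a product is the product of the convex hulls. So $\|\zeta\|_{\mathcal W}\le B$ whenever $|\zeta|\le B/\sqrt\ell$ on the grid and $|\zeta|\le B$ elsewhere.

**The choice of $p$.** Take

$$p=\min\Big\{1,\ \frac HJ\max\Big(\epsilon,\frac B{4\sqrt\ell}\Big)\Big\}.$$

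If the maximum is attained by its second entry, then $\zeta=w^*$ has norm at most $B$. Otherwise, let $\zeta$ equal $w^*$ on the special states and zero on the grid. Then $\|\zeta\|_{\mathcal W}\le B$ and $\|\zeta-w^*\|_1\le pJ/H\le\epsilon$.

Finally, $J\lesssim\log N$ and $\ell\le8N/k\lesssim N\log N/D$. Substituting these bounds into $p^2/(2e^2)$ proves the theorem. ∎
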